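# Polynomial and NP-hard cases of isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a sample be attached to each point of a finite partially ordered set $X$, and let $M$ be a statistic. The isotonic regression defined by $M$ is

$$f^-(x)=\max_{U\ni x}\ \min_{L\ni x}\ M(U\cap L),$$

where $U$ and $L$ range over the upper and lower layers of $X$, and $M$ is applied to the pooled sample. We determine the complexity of this estimate for every statistic that depends continuously on the weights of the empirical distribution. If $M$ has the Cauchy mean value property, polynomially many evaluations of $M$ suffice on every partial order; this part needs no continuity. Otherwise it is NP-hard to compute $f^-(x)$, even within a fixed additive error and even for $X\subset\mathbb R^4$. The same holds for the min–max formula. The hard cases include trimmed means and the variance, and the proof extends to the mode and to the Hodges–Lehmann and Kaplan–Meier estimators.

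**Key words:** Isotonic regression, Cauchy mean value property, max–min formula, polynomial algorithm, NP-hardness, partial ordering.

**AMS subject classification:** 62G08, 68Q17, 68Q25.

## 1 Introduction

Let $X$ be a set of $n$ points with a partial order $\prec$. Each $x\in X$ carries a *sample* $A_x$, that is, a nonempty finite multiset of observations. We write $A+B$ for the amalgamation of two samples and $iA$ for that of $i$ copies of $A$. A *statistic* is a real function $M$ of a sample. For a nonempty $S\subset X$ we put $M(S)=M(\sum_{x\in S}A_x)$.

A set $U\subset X$ is an *upper layer* if $a\in U$ and $a\prec b$ imply $b\in U$. *Lower layers* are defined dually. The classical way to make $M$ isotonic is to take one of the functions

$$f^-(x)=\max_{U\ni x}\ \min_{L\ni x}\ M(U\cap L),\qquad f^+(x)=\min_{L\ni x}\ \max_{U\ni x}\ M(U\cap L),$$

with $U$ an upper and $L$ a lower layer. Both are isotonic, and $f^-\le f^+$. On a total order they involve only $O(n^2)$ sets. On a partial order the number of sets may be exponential.

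Robertson and Wright [17] developed the theory of these formulas for *Cauchy means*, the statistics which satisfy

$$\min\{M(A),M(B)\}\le M(A+B)\le\max\{M(A),M(B)\}$$

for all $A$ and $B$. Their framework contains the $l_p$-regression problems. Their algorithm, a refinement of the minimum lower sets algorithm of [4], runs through the layers and is therefore exponential. Pooling algorithms are efficient on total orders [1] and on rooted trees [20, 5]. Chepoi, Cogneau and Fichet [5] drew attention to this gap and asked which instances of isotonic regression are NP-complete.

For the $l_p$-criteria, and more generally for sums of convex losses, polynomial algorithms on all partial orders are now available [16, 11, 19, 15, 13]. They work with numerical weights attached to the points. Such weights exist when $M$ is the root of an additive estimating equation, and the level sets of the regression are then layers of optimal weight [12]. Jordan, Mühlemann and Ziegel [12] note that Cauchy means are a priori more general. We know of no published polynomial algorithm for that whole class.

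Many statistics in common use are not Cauchy means at all. A recent example is the Kaplan–Meier estimator, which Bladt, Henzi, van den Heuvel and Ziegel [3] insert in the formulas above to treat censored data. We know of no hardness result for such statistics.

We show that the Cauchy property is the exact boundary. Call $M$ *continuous* if for any two samples $A,B$ there is a continuous function $\psi$ on $[0,1]$ such that

$$M(iA+jB)=\psi\Big(\frac{j}{i+j}\Big)$$

for all integers $i,j\ge0$ with $i+j>0$. This holds whenever $M$ is a function of the empirical distribution that varies continuously with the masses of its atoms. Our main result (Theorem 1) is as follows. *For a continuous statistic, the functions $f^-$ and $f^+$ can be computed with polynomially many evaluations if the statistic is a Cauchy mean, and each of them is NP-hard to approximate if it is not.*

Section 2 gives the algorithm. It is built on the normalized trees of Lerchs and Grossmann [14] and on Hochbaum's labelled and parametric versions of their method [9, 10], with distance labels as in [8]. What we add is that the weights can be removed from this method, since the two Cauchy inequalities justify every step. Optimization of unknown linear weights by comparisons is studied in [6]; here the weights need not exist. For the $l_p$-criteria we claim no gain in speed over the algorithms cited above.

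Section 3 proves the converse. It shows that any single violation of the Cauchy inequalities by a continuous statistic can be amplified into a reduction from vertex cover.

## 2 Isotonic regression problem for Cauchy means

In this section $M$ is any real function on the nonempty subsets of $X$ such that $M(S\cup S')$ lies between $M(S)$ and $M(S')$ whenever $S$ and $S'$ are disjoint. We only evaluate $M$ and compare its values. Let $G=(X,E)$ be the covering graph, with an arc $(a,b)$ when $b$ covers $a$, and let $m=|E|$.

Fix a *level* $t$. Call a nonempty set *low* if $M(S)\le t$ and *high* otherwise. A disjoint union of low sets is low, and a disjoint union of high sets is high. Hence:

(C) *Removing disjoint high subsets from a low set leaves a nonempty low set. The same holds with "low" and "high" exchanged.*

The high sets need not be the sets of positive total weight, whatever weights are given to the points. For example, on $\{z,a,b,c,d\}$ let $M(S)=0$ if $S$ contains $z$ but contains neither $\{a,b\}$ nor $\{c,d\}$, and let $M(S)=1$ otherwise. This function satisfies the Cauchy inequalities. At level $0$ the sets $\{z,a,b\}$ and $\{z,c,d\}$ are high, while $\{z,a,c\}$ and $\{z,b,d\}$ are low. The two pairs have the same total weight.

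We work with a forest of rooted trees whose edges are arcs of $G$, taken in either direction. Let $T(v)$ consist of $v$ and its descendants. A vertex $v$ with parent $u$ is an *upper child* if $(u,v)\in E$ and a *lower child* if $(v,u)\in E$. The forest is *normal* if $T(v)$ is low for every upper child $v$ and high for every lower child $v$.

**Lemma 1** *Let $T$ be a tree of a normal forest. If $T$ is high, all nonempty lower layers of $T$ are high. If $T$ is low, all nonempty upper layers of $T$ are low.*

**Proof:** Let $T$ be high and let $L$ be a nonempty lower layer of $T$. Consider a connected component $K$ of the subforest induced by $L$, and let $k$ be its vertex nearest to the root. Either $k$ is the root, or its parent is outside $L$ and $k$ is a lower child. In both cases $T(k)$ is high.

The set $K$ arises from $T(k)$ by removing the sets $T(c)$, where $c\notin L$ has its parent in $K$. Each such $c$ is an upper child, so $T(c)$ is low. By (C) the set $K$ is high. Therefore $L$ is a disjoint union of high sets. The second assertion is dual. □

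We use two operations on forests. The first one *moves the root* of a low tree of a normal forest to a prescribed vertex $b$, one edge at a time. Let $r$ be the root of the current low tree $S$ containing $b$. Let $v$ be the child of $r$ on the path to $b$, and put $S'=S\setminus T(v)$.

- If $v$ is a lower child, then $S'$ is low by (C). Make $v$ the root, so that $r$ becomes an upper child.
- If $v$ is an upper child and $S'$ is high, make $v$ the root, so that $r$ becomes a lower child.
- If $v$ is an upper child and $S'$ is low, delete the edge $rv$.

In each case the forest remains normal and the resulting trees are low.

The second operation *splits* the forest. It visits the vertices, children before parents. Whenever it meets a lower child $v$ whose current set $T(v)$ is low, it deletes the edge between $v$ and its parent.

**Lemma 2** *In a normal forest, either raise the level, or make the root of a low tree $S$ an upper child of a vertex of another tree. Then split. The resulting forest is normal, and every tree cut off is low. If the root of a low tree remains a root, its new tree is low.*

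**Proof:** The subtree of a vertex does not change after the vertex is visited. Thus the trees cut off are low, and the remaining lower children have high subtrees.

Let $u$ be an upper child of the new forest, or a root whose original tree was low. Denote the original subtrees by $T(\cdot)$. The set $T(u)$ was low at the original level. The new subtree of $u$ consists of a part of $T(u)$, possibly together with a disjoint part of $S$. Each part arises from $T(u)$, respectively $S$, by removing disjoint sets $T(v)$ with $v$ a lower child. These sets were high at the original level. By (C) each part is low at the original level, and hence at the new one. So is their union. □

We can now give the algorithm. It maintains a level $t$, a set $R$ of points not yet fitted, a forest on $R$, and an integer label $d(v)$ for each $v\in R$. At the start $t=-\infty$, $R=X$, every tree is a single vertex, and all labels are $0$. While $R\neq\emptyset$, it performs one of three steps.

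*Raising.* If all trees are high, replace $t$ by the minimum of $M(T(v))$ over all roots and lower children $v$, and split.

Otherwise choose a low tree $S$. Let $\ell$ be the label of its root, and let $K$ be the set of its vertices with label $\ell$.

*Pooling.* If there is an arc $(a,b)$ with $b\in K$, $a\in R$ and $d(a)=\ell-1$, move the root of $S$ to $b$, make $b$ a child of $a$, and split.

*Relabelling.* If there is no such arc, add $1$ to the labels of $K$. If the label $\ell$ is then no longer used in $R$, put $Z=\{v\in R:d(v)>\ell\}$, define $\hat f=t$ on $Z$, and remove $Z$ from $R$.

**Proposition 1** *For every Cauchy mean and every partial order, the algorithm stops with $\hat f=f^-=f^+$. It uses $O(n^2(m+1))$ evaluations of $M$ and a polynomial number of other operations.*

**Proof:** We first show that the following properties hold between steps.

(i) $R$ is an upper layer of $X$, and the forest is normal.

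(ii) $d(b)\le d(a)+1$ for every arc $(a,b)$ inside $R$.

(iii) $d(u)\le d(v)\le d(u)+1$ whenever $u$ is the parent of $v$.

(iv) The root of every high tree has label $0$.

(v) The labels used in $R$ are consecutive integers starting at $0$.

They hold at the start. A raising preserves them by Lemma 2, because all old roots have label $0$ and all new roots belong to low trees.

By (iii), the set $K$ is a subtree containing the root of $S$, and all labels in $S$ are at least $\ell$. Thus in a pooling $a\notin S$, and the root moves along edges whose ends both have label $\ell$. The new edge satisfies $d(b)=d(a)+1$. So (iii) is preserved, and Lemma 2 gives (i) and (iv). The labels do not change.

In a relabelling, every arc $(a,b)$ with $a\in R$ and $b\in K$ has $d(a)\ge\ell$. The children of $K$ outside $K$ have label $\ell+1$. Hence (ii)–(iv) are preserved. Suppose that the label $\ell$ disappears. By (iii) the set $Z$ is a union of trees, and by (iv) these trees are low. By (ii) no arc goes from $R\setminus Z$ to $Z$. Hence $R\setminus Z$ is an upper layer, and the removal of $Z$ restores (v). Lemma 1 also shows that

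$$M(U\cap Z)\le t\quad\text{for every upper layer $U$ that meets $Z$.}\tag{1}$$

Next we count the steps. By (v) the labels are less than $n$ between steps, so there are at most $n^2$ relabellings.

Suppose that the arc $(a,b)$ is used in a pooling. As long as $d(a)$ does not change, we have $d(b)=d(a)+1$ by (ii). During this time $b$ remains an upper child of $a$, unless both are removed. Indeed, splitting deletes only the edges of lower children, and moving a root affects only edges with equal labels. In particular the label of $b$ exceeds that of its root, and the arc cannot be used again. Thus $d(a)$ increases between two uses of $(a,b)$, and there are at most $nm$ poolings.

A raising produces a low tree. This is clear if the splitting deletes an edge; if it does not, the minimum defining $t$ was attained at a root. Therefore every raising is followed by a pooling or a removal before the next raising. There are at most $n$ removals, and so at most $nm+n$ raisings.

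A raising or a pooling needs $O(n)$ evaluations, including those which tell which trees are low. A relabelling needs none. The stated bounds follow.

Finally, let $\hat f(x)=t$. Let $U_t$ be the set $R$ at the moment when the level was raised from some $t_0$ to $t$. Just before this step, the forest was normal with all trees high at every level $s\in[t_0,t)$. By Lemma 1,

$$M(U_t\cap L)\ge t\quad\text{for every lower layer }L\ni x.$$

Let $L_t=\{v:\hat f(v)\le t\}$. By (i) this is a lower layer. It is a disjoint union of sets $Z$ removed at levels at most $t$, so (1) gives

$$M(U\cap L_t)\le t\quad\text{for every upper layer }U\ni x.$$

Since $x\in U_t\cap L_t$, we obtain $t\le f^-(x)\le f^+(x)\le t$. □

Proposition 1 needs neither continuity nor strict inequalities. It applies, for instance, to medians and midranges, and it can replace the minimum lower sets algorithm throughout the framework of [17].

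## 3 Isotonic regression problem for other statistics

In this section the statistic $M$ is fixed. The input consists of the order and the samples, whose observations are listed one by one unless we say otherwise. We first extract from a violation of the Cauchy property two places where $M$ crosses the same level in opposite directions. One crossing will enforce a budget and the other a covering condition.

### 3.1 Turning pairs

Two samples $A,B$ form a *turning pair* for $M$ if there are a finite set $D$ and a continuous, non-monotone function $\varphi$ on $(0,\infty)\setminus D$ such that

$$M(iA+jB)=\varphi(j/i)$$

for all positive integers $i,j$ with $j/i\notin D$. We call $j/i$ the *ratio* of the sample $iA+jB$.

Every continuous statistic which is not a Cauchy mean has a turning pair. Indeed, choose $A,B$ with $M(A+B)$ outside the segment between $M(A)$ and $M(B)$, and put $\varphi(\rho)=\psi(\rho/(1+\rho))$. Then $\varphi(1)$ does not lie between the limits of $\varphi$ at $0$ and at $\infty$.

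**Lemma 3** *For every turning pair there are a level $t$ and positive numbers $\alpha,\beta,\kappa$, with $\kappa<\beta$, such that*

(a) *$\varphi$ is defined, continuous and greater than $t$ on $[\beta-\kappa,\beta)$ and on $(\alpha,\alpha+\kappa]$;*

(b) *for every $\eta>0$, each of the intervals $(\beta,\beta+\eta)$ and $(\alpha-\eta,\alpha)$ contains an open interval on which $\varphi$ is defined and less than $t$.*

**Proof:** Since $\varphi$ is not monotone, there are $\rho_1<\rho_2<\rho_3$ such that $\varphi(\rho_2)$ is greater than both $\varphi(\rho_1)$ and $\varphi(\rho_3)$, or less than both. The values of $\varphi$ at its local minima form a countable set, because each is the minimum of $\varphi$ on an interval with rational ends. Choose $t$ outside this set, strictly separating $\varphi(\rho_2)$ from the other two values.

The set $O=\{\rho\notin D:\varphi(\rho)<t\}$ is open. Among $\rho_1,\rho_2,\rho_3$ there are points $p,p'$, possibly equal, at which $\varphi>t$, and such that $O$ has a point to the right of $p$ and a point to the left of $p'$. Put

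$$\beta=\inf\big(O\cap(p,\infty)\big),\qquad \alpha=\sup\big(O\cap(0,p')\big).$$

By continuity $\beta>p$ and $\alpha<p'$. Since $O$ is open, (b) holds.

On $(p,\beta)\setminus D$ we have $\varphi\ge t$. Equality would give a local minimum with value $t$, so $\varphi>t$ there. The same is true on $(\alpha,p')\setminus D$. Hence (a) holds for small $\kappa$. □

Either of $\alpha,\beta$ may be the larger. This is why one argument will cover violations of both Cauchy inequalities. Its mechanism is already visible on three points.

**Proposition 2** *If $M$ has a turning pair, then $f^-\ne f^+$ for some samples on a chain of three points.*

**Proof:** By Lemma 3 there are rationals $r_1<r_1'$ with $\varphi(r_1)>t>\varphi(r_1')$. There are also rationals $r_2<\alpha<r_2'$, as close to $\alpha$ as we wish, with $\varphi(r_2)<t<\varphi(r_2')$. Take them so that $\theta=(r_1'-r_1)/(r_2'-r_2)$ satisfies $\theta>1$ and $\theta r_2\ge r_1$.

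Choose a positive integer $i_1$ for which $i_2=\theta i_1$, $j_1=r_1i_1$, $j_2=r_2i_2$ and $j=(r_1'-r_1)i_1$ are integers. Give the points $a\prec x\prec h$ the samples

$$jB,\qquad i_1A+j_1B,\qquad (i_2-i_1)A+(j_2-j_1)B.$$

The sets $\{x\}$ and $\{a,x,h\}$ have ratios $r_1$ and $r_2'$, so $M>t$ on them. The sets $\{a,x\}$ and $\{x,h\}$ have ratios $r_1'$ and $r_2$, so $M<t$ on them. Hence $f^-(x)<t<f^+(x)$. □

### 3.2 Reduction from the vertex cover problem

Let $\tau(H)$ be the minimum size of a vertex cover of a graph $H$. We use the following known consequence of the PCP theorem; see [2]. *There is a constant $\delta>0$ such that, given a graph $H$ with $N$ vertices and maximum degree at most $3$, and an integer $k\le N$, it is NP-hard to distinguish the case $\tau(H)\le k$ from the case $\tau(H)\ge k+3\delta N$.*

The gap in this statement allows us to assume nothing about the oscillations of $\varphi$ near $\alpha$ and $\beta$.

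**Proposition 3** *Let $A,B$ be a turning pair for $M$. There is an $\varepsilon>0$ such that it is NP-hard to compute $f^-(x)$ at a given point $x$ with error at most $\varepsilon$. The same is true of $f^+(x)$. Both statements hold when $X\subset\mathbb R^4$ has the coordinatewise order and every sample is an amalgamation of copies of $A$ and $B$.*

**Proof:** Replacing $M$ by $-M$ and reversing the order transforms $f^+$ into $-f^-$ and preserves turning pairs. So it suffices to treat $f^-$.

*Constants.* Take $t,\alpha,\beta,\kappa$ from Lemma 3. Replacing $B$ by $sB$ divides $\alpha,\beta,\kappa$ by $s$, so we may assume that $\alpha+\kappa\le1$. Fix integers $C\ge8/\kappa$ and $C'>C$ with $\alpha C'\ge\beta C$. By (b) there are open intervals

$$I\subset\Big(\beta,\ \beta+\frac{\delta}{2C}\Big),\qquad J\subset\Big(\frac{\alpha}{1+\delta/(2C')},\ \alpha\Big)$$

on which $\varphi<t$. Choose rationals $\beta'\in[\beta-\kappa/2,\beta)$ and $\alpha'\in(\alpha,\alpha+\kappa/2]$ so close to $\beta$ and $\alpha$ that

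$$\beta'+\frac{\delta}{C}>\sup I,\qquad \frac{\alpha'}{1+\delta/C'}<\inf J.\tag{2}$$

By (a) there is an $\varepsilon>0$ such that

$$\varphi\ge t+3\varepsilon\quad\text{on}\quad[\beta-\kappa,\beta']\cup[\alpha',\alpha+\kappa].\tag{3}$$

All these constants depend only on $M,A,B$.

*The instance.* Let $H$ have $N$ vertices and $q\le3N/2$ edges. We may assume that $N$ exceeds any given constant. Put $W=k+q$, so that $W+1\le4N$, and define

$$i_1=CN,\qquad j_1=\lfloor\beta'i_1\rfloor-W,\qquad i_2=C'N,\qquad j_2=\lceil\alpha'i_2\rceil.$$

Since $(W+1)/i_1\le4/C\le\kappa/2$, we have

$$\frac{j_1}{i_1}\ge\beta-\kappa,\qquad \frac{j_1+W}{i_1}\le\beta',\qquad \frac{j_2}{i_2}\ge\alpha',\qquad \frac{j_2+W}{i_2}\le\alpha+\kappa.\tag{4}$$

Moreover $i_2>i_1$ and $j_2\ge\alpha C'N\ge\beta CN\ge j_1>0$.

The set $X$ consists of two points $x,h$, the vertices $v$ of $H$, the edges $e$ of $H$, and a point $z_{ve}$ for every incident pair. Its order is generated by

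$$x\prec h\prec e,\qquad z_{ve}\prec v,\qquad z_{ve}\prec e.$$

The samples are

$$A_x=i_1A+j_1B,\qquad A_h=(i_2-i_1)A+(j_2-j_1)B,\qquad A_e=A,\qquad A_v=A_{z_{ve}}=B.$$

There are $O(N)$ observations in all.

To realize the order in $\mathbb R^4$, number the vertices from $1$ to $N$ and the edges from $1$ to $q$, and let $Q=N+q+1$. Place the points as follows:

$$v=(v,-v,Q,Q),\qquad e=(Q,Q,e,-e),\qquad z_{ve}=(v,-v,e,-e),$$

$$h=(Q,Q,-Q,-Q),\qquad x=(Q,Q,-Q-1,-Q-1).$$

The coordinatewise order on these points is exactly $\prec$.

*Suppose that $\tau(H)\le k$.* Let $S$ be a cover with $|S|\le k$, and choose for each edge $e$ an end $v(e)\in S$. Let $U$ consist of $x$, $h$, all edges, the vertices of $S$, and the points $z_{v(e)e}$. This is an upper layer, and it contains at most $W$ points of the types $v$ and $z$. Consider any lower layer $L\ni x$.

If $h\notin L$, then $L$ contains no edge. The sample of $U\cap L$ is $i_1A+(j_1+j)B$ with $0\le j\le W$. By (4) its ratio lies in $[\beta-\kappa,\beta']$.

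If $h\in L$, the sample is $(i_2+i)A+(j_2+j)B$, where $i$ is the number of edges in $L$ and $j\le W$. Every edge $e\in L$ brings its own point $z_{v(e)e}$ into $U\cap L$. Hence $j\ge i\ge\alpha'i$, and by (4) the ratio lies in $[\alpha',\alpha+\kappa]$.

Thus (3) gives $f^-(x)\ge t+3\varepsilon$.

*Suppose that $\tau(H)\ge k+3\delta N$.* Let $U$ be any upper layer containing $x$. It contains $h$ and all edges. Let $S$ be the set of vertices of $H$ in $U$. Call an edge $e$ *bare* if neither of its two points $z_{ve}$ is in $U$, and let $u$ be the number of bare edges. An edge which is not bare has an end in $S$. Therefore

$$|S|+u\ge k+3\delta N.\tag{5}$$

Assume first that $u\ge\delta N$. For $0\le i\le u$, take the lower layer $L$ formed by $x$, $h$, some $i$ bare edges, and the points $z_{ve}$ below these edges. Then $U\cap L$ has ratio $j_2/(i_2+i)$. As $i$ grows, this ratio decreases in steps of size $O(1/N)$. It starts above $\alpha$ and ends at a value at most $\alpha'/(1+\delta/C')+O(1/N)$. By (2), for large $N$ one of these ratios lies in $J$.

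Assume now that $u<\delta N$. By (5), the number of points of the types $v$ and $z$ in $U$ is at least

$$|S|+q-u\ \ge\ k+q+3\delta N-2u\ >\ W+\delta N.$$

Start with the lower layer $\{x\}$. Add the points $z_{ve}$ one at a time, and then the vertices one at a time. Every set $L$ so obtained is a lower layer, and the ratio of $U\cap L$ increases in steps of size at most $1/i_1$. It starts below $\beta$ and ends at a value at least $\beta'+\delta/C-1/i_1$. By (2), for large $N$ one of these ratios lies in $I$.

In both cases some lower layer $L\ni x$ has $M(U\cap L)<t$. Since $U$ was arbitrary, $f^-(x)<t$. An approximation of $f^-(x)$ within $\varepsilon$ therefore distinguishes the two kinds of graphs. □

Propositions 1–3 together give the classification.

**Theorem 1** *Let $M$ be a continuous statistic.*

(a) *If $M$ is a Cauchy mean, then $f^-=f^+$ on every partial order, and this function can be computed with $O(n^2(m+1))$ evaluations of $M$ and polynomially many other operations.*

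(b) *If $M$ is not a Cauchy mean, then $f^-$ and $f^+$ differ on some chain of three points. For some $\varepsilon>0$, each of them is NP-hard to compute within $\varepsilon$, even if $X\subset\mathbb R^4$ and the observations come from a fixed finite set.*

*In particular, suppose that $P\neq NP$ and that the values of $M$ can be computed and compared in polynomial time. Then $f^-$ can be computed in polynomial time if and only if $M$ is a Cauchy mean, and the same holds for $f^+$.*

Continuity cannot simply be omitted. The range of a sample is not a Cauchy mean. But it never decreases when observations are added, so its regression $f^-(x)$ is just the range of all observations at the points $a\prec x$. Proposition 3, on the other hand, only requires one turning pair, and it applies to many discontinuous statistics.

### 3.3 Examples and intermediate estimates

Each of the following statistics has a turning pair, so Proposition 3 applies to it.

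*Variance.* Take $A=\{0\}$ and $B=\{1\}$. The variance of the empirical distribution is $\varphi(\rho)=\rho/(1+\rho)^2$.

*Trimmed mean.* Let $M=(1-2\gamma)^{-1}\int_\gamma^{1-\gamma}F^{-1}(s)\,ds$, where $F$ is the empirical distribution function and $\gamma\in(0,1/2)$ is rational. Let $A$ consist of ones in proportion $\gamma$ and zeros otherwise, and let $B=\{-1,1\}$. If a share $\lambda$ of the pooled observations comes from $B$, then

$$(1-2\gamma)M=\min\{\lambda(\tfrac12-\gamma),\ \gamma(1-\lambda)\}.$$

This has a unique maximum at $\lambda=2\gamma$.

*Kaplan–Meier estimator.* Let $M$ be the estimated probability of death by time $4$. Let $A$ consist of two deaths at time $1$ and two observations censored at times $2$ and $5$. Let $B$ consist of two deaths at time $3$ and two observations censored at time $5$. Then

$$1-\varphi(\rho)=\frac{(1+2\rho)^2}{2(1+\rho)(1+4\rho)},$$

and $\varphi$ has a unique maximum at $\rho=1/2$.

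*Mode.* Take $A=\{0,0,0,2,2\}$ and $B=\{1,1,1,2,2\}$. Then $\varphi$ equals $0$, $2$ and $1$ on $(0,1/2)$, $(1/2,2)$ and $(2,\infty)$ respectively. This concerns the max–min formula, and not the modal regression estimator of [18].

*Hodges–Lehmann estimator.* Let $M$ be the median of the averages of all ordered pairs of observations, repetitions allowed. Take $A=\{-1,1\}$ and $B=\{0,0,0,0,0,3,3\}$. Then $\varphi$ is a step function with finitely many jumps, and it vanishes for small and for large $\rho$. It is positive near $\rho=1$, since $43$ of the $81$ averages of $A+B$ are positive.

When $f^-\neq f^+$, one might hope to compute some other function lying between them. In the first three examples this does not help. After $A$ and $B$ are replaced by suitable multiples, these examples satisfy

$$M(iA+jB)\le M(A+B)\quad\text{for all }i,j\ge1,\text{ with equality if and only if }i=j.\tag{6}$$

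**Proposition 4** *If (6) holds, then it is NP-hard to compute exactly any function $g$ with $f^-\le g\le f^+$, even for $X\subset\mathbb R^4$. If the multiplicities of the observations are written in binary, this remains true for rooted stars, and hence for $X\subset\mathbb R^2$.*

**Proof:** If $x$ is the greatest element of $X$, the only lower layer containing $x$ is $X$. Hence $g(x)=\max_U M(U)$. In the instances below, (6) shows that $g(x)=M(A+B)$ exactly when some nonempty upper layer contains equally many copies of $A$ and $B$.

It is NP-complete to decide whether a bipartite graph contains $K_{k,k}$ [7]. Let the graph have $q\ge k^2$ edges. Place each edge below its two ends, and place a point $x$ above everything. Give each edge the sample $A$, each vertex the sample $(q+1)B$, and $x$ the sample $(2k(q+1)+1)A+(k^2+1)B$.

An upper layer with $i$ edges and $j$ vertices has equally many copies of $A$ and $B$ if and only if

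$$i-k^2=(q+1)(j-2k).$$

Since $|i-k^2|\le q$, this means that $j=2k$ and $i=k^2$. A bipartite graph with these numbers of vertices and edges is $K_{k,k}$. The order embeds in $\mathbb R^4$ as in Proposition 3: the two classes of vertices take the places of the points $v$ and $e$, the edges take those of the points $z_{ve}$, and $x=(Q,Q,Q,Q)$.

For the last assertion, take an instance $w_1,\dots,w_s,w$ of the subset sum problem [7]. Give the leaves of a star the samples $w_1B,\dots,w_sB$, and give its greatest element the sample $(w+1)A+B$. A nonempty upper layer has equally many copies of $A$ and $B$ if and only if the numbers $w_i$ at its leaves add up to $w$. □

Two questions remain open. The first is whether Theorem 1(b) holds in dimensions $2$ and $3$. The second concerns the algorithm of Section 2, which may evaluate $M$ on sets that are not of the form $U\cap L$. We do not know whether a polynomial algorithm exists when $M$ is defined, and satisfies the Cauchy inequalities, only on sets of this form.

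## References

[1] Ayer, M., Brunk, H.D., Ewing, G.M., Reid, W.T. and Silverman, E. (1955). An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.* **26**, 641–647.

[2] Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. In *Automata, Languages and Programming*, Lecture Notes in Comput. Sci. **1644**, 200–209.

[3] Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026). Survival isotonic distributional regression. arXiv:2608.02914.

[4] Brunk, H.D., Ewing, G.M. and Utz, W.R. (1957). Minimizing integrals in certain classes of monotone functions. *Pacif. J. Math.* **7**, 833–847.

[5] Chepoi, V., Cogneau, D. and Fichet, B. (1997). Polynomial algorithms for isotonic regression. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes – Monograph Series **31**, 147–160.

[6] Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M.R., Schneider, J. and Woodruff, D.P. (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.

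[7] Garey, M.R. and Johnson, D.S. (1979). *Computers and Intractability.* San Francisco: Freeman.

[8] Goldberg, A.V. and Tarjan, R.E. (1988). A new approach to the maximum-flow problem. *J. ACM* **35**, 921–940.

[9] Hochbaum, D.S. (2001). A new–old algorithm for minimum-cut and maximum-flow in closure graphs. *Networks* **37**, 171–193.

[10] Hochbaum, D.S. (2008). The pseudoflow algorithm: a new algorithm for the maximum-flow problem. *Oper. Res.* **56**, 992–1009.

[11] Hochbaum, D.S. and Queyranne, M. (2003). Minimizing a convex cost closure set. *SIAM J. Discrete Math.* **16**, 192–207.

[12] Jordan, A.I., Mühlemann, A. and Ziegel, J.F. (2020). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

[13] Kyng, R., Rao, A. and Sachdeva, S. (2015). Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. *Adv. Neural Inf. Process. Syst.* **28**.

[14] Lerchs, H. and Grossmann, I.F. (1965). Optimum design of open-pit mines. *Trans. Canad. Inst. Mining Metall.* **68**, 17–24.

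[15] Luss, R. and Rosset, S. (2014). Generalized isotonic regression. *J. Comput. Graph. Statist.* **23**, 192–210.

[16] Maxwell, W.L. and Muckstadt, J.A. (1985). Establishing consistent and realistic reorder intervals in production-distribution systems. *Oper. Res.* **33**, 1316–1341.

[17] Robertson, T. and Wright, F.T. (1980). Algorithms in order restricted statistical inference and the Cauchy mean value property. *Ann. Statist.* **8**, 645–651.

[18] Sager, T.W. and Thisted, R.A. (1982). Maximum likelihood estimation of isotonic modal regression. *Ann. Statist.* **10**, 690–707.

[19] Stout, Q.F. (2013). Isotonic regression via partitioning. *Algorithmica* **66**, 93–112.

[20] Thompson, W.A. Jr. (1962). The problem of negative estimates of variance components. *Ann. Math. Statist.* **33**, 273–289.
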